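# A Universal Torque–Accuracy Law for Admittance Control of a Robot Manipulator through Kinematic Singularities

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies how accurately a torque-limited manipulator can follow a Cartesian admittance reference that a human may steer through kinematic singularities. The arm is rigid and fully actuated, with a known rigid-body model, a measured state and a known disturbance bound. The reference has bounded speed and stays in a compact connected semialgebraic region, and the controller chooses the initial posture. First, for every such arm, the least worst-case error under a large torque bound $U$ exceeds its limiting value by at most $O(U^{-1/2})$, however degenerate the singularities are. Second, a finite test decides whether the limiting value is zero. Third, for nonredundant arms on Lipschitz regions that pass the test, the error has exact order $U^{-1/(1+\theta)}$, where $\theta\in[0,1]$ is a rational kinematic exponent. This order persists under a bound on the reference acceleration if the worst singularity of each usable inverse kinematic branch is interior to the region. Knowing the reference in advance does not improve it. The order is exactly $U^{-1/2}$ for a two-link arm with equal links working around its base, and for a six-joint arm with a freely orientable spherical wrist.

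## 1 Introduction

In physical human-robot collaboration, admittance control converts the force of the human into a Cartesian reference, which an inner controller then tracks. Sun et al. [1] proposed a fixed-time integral sliding mode controller (ISMC) for this inner loop, with the aim of exact tracking from every initial condition. Their design inverts the manipulator Jacobian, so it applies only away from kinematic singularities.

In admittance control, however, the human decides where the reference goes. The arm simulated in [1] is singular at its base, which lies 0.14 m from the desired path. With the virtual stiffness used there, a steady force of 14 N displaces the reference by this distance. It is therefore natural to ask on which regions an arm can render an admittance to arbitrary accuracy, and how much torque a given accuracy costs.

Many methods keep the joint commands bounded near a singularity. They include damped least squares [2,3], virtual forward dynamics [4], barrier functions [5], impedance modules that need no inversion [6], and special treatments of the wrist [7]. Kieffer [8], Lloyd [9], and Lloyd and Hayward [10] follow a known path through singularities by changing its timing. An admittance reference is not known in advance, and changing its timing changes the rendered behavior.

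Global obstructions have also been studied. Baker and Wampler [11] found topological restrictions on tracking algorithms. Burdick [12] decomposed the configuration space into families of self-motions. Wenger and coauthors [13,14] described regions in which paths are feasible. To our knowledge, no earlier work gives a torque–accuracy bound for arbitrary singularities, or the optimal order for general nonredundant arms.

The contributions, under the assumptions of Section 2, compare with this work as follows.

1. In contrast to [1–7], Theorem 1 gives a worst-case guarantee for every arm, with any number of joints, joint limits and obstacles. For large $U$, the torque bound adds at most $O(U^{-1/2})$ to the unavoidable error.
2. In contrast to [8–14], Theorem 2 gives a necessary and sufficient finite test for arbitrarily accurate causal tracking, with passage through singularities allowed.
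3. Theorem 3 gives the exact order of the optimal error for nonredundant arms on Lipschitz regions and speed-limited references. It also covers acceleration-limited references when the worst singularities are interior. Its lower bounds apply even to controllers that predict the human perfectly.

Section 2 states the problem and the tools. Section 3 contains the design and the proofs. Section 4 applies the results to specific arms, and Section 5 concludes.

## 2 Problem formulation and preliminaries

### 2.1 Problem Formulation

A serial manipulator with $N$ revolute or prismatic joints obeys

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau_c+\Delta, \tag{1}$$

where $\tau_c$ is the control torque and $\Delta$ collects friction and the human torque. Replacing each angle by its cosine and sine embeds the configuration space $\mathbb M$ isometrically in some $\mathbb R^n$. Distances between configurations are measured in $\mathbb R^n$.

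The forward kinematics $x=\kappa(q)\in\mathbb R^m$ is polynomial in these coordinates, with orientations represented by rotation matrices. Its Jacobian is $J$. The arm must stay in a set $Q\subset\mathbb M$, which describes joint limits and obstacles. The reference stays in a working region $W\subset\mathbb R^m$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

***Assumption 1***: $M$ and $G$ are smooth and known, $M$ is positive definite, and $C$ is formed from the Christoffel symbols of $M$. The state $(q,\dot q)$ is measured, and $|\Delta|\le\rho(1+|\dot q|)$ for a known $\rho$. The sets $Q$ and $W$ are nonempty, compact and semialgebraic, and $W$ is connected.

The reference $x_r=x_d+\xi$ is generated from a desired trajectory $x_d$ and the human force $f_e$ by an admittance such as

$$k_m\ddot\xi+k_b\dot\xi+k_k\xi=f_e . \tag{2}$$

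We model its possible outputs by the class

$$\mathcal R(v,a)=\{x_r:[0,\infty)\to W:\ |\dot x_r|\le v,\ |\ddot x_r|\le a\},\qquad 0<v<\infty,\quad 0<a\le\infty .$$

The bounds hold almost everywhere, and $a=\infty$ means that $x_r$ is only required to be $v$-Lipschitz. Bounded forces correspond to finite $a$ when $k_m>0$, and to $a=\infty$ when $k_m=0$.

***Definition 1***: A *causal selection* assigns to each $x_r\in\mathcal R(v,a)$ a continuous motion $q:[0,\infty)\to Q$, where $q(t)$ depends only on $x_r|_{[0,t]}$. Its error is the supremum of $|\kappa(q(t))-x_r(t)|$ over $x_r$ and $t$. The infimum of this error over all causal selections is $E_\infty$.

***Definition 2***: A *$U$-controller* places the arm at rest in a configuration depending on $x_r(0)$. It then produces, by causal feedback, a well-defined motion of (1) with $q\in Q$ and $|\tau_c|\le U$. Its error is the supremum of $|\kappa(q(t))-x_r(t)|$ over $x_r$, $\Delta$ and $t$. The infimum over all $U$-controllers is $E(U)$.

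Fixing any admissible causal rule for $\Delta$ turns a controller into a causal selection. Hence $E(U)\ge E_\infty$. Our objective is to determine $E(U)$ for large $U$.

### 2.2 Preliminaries

Balls $B(x,R)$ are closed. We write $f\lesssim g$ if $f\le Kg$ with a constant independent of the reference, of $U$, and of the small scales $h$ and $\ell$ used below. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

A semialgebraic set has *complexity at most $b$* if it is described by at most $b$ polynomials of degree at most $b$. The size of the coefficients plays no role. We use the standard facts on dimension and generic smoothness in [15]. We also use that a semialgebraic set has finitely many components, each semialgebraically path connected.

***Lemma 1*** [15]:

(i) For a continuous semialgebraic map, the target has a finite semialgebraic partition such that the map is *trivial* over each part $P$. That is, the preimage of $P$ is homeomorphic to a product $P\times F$, with the map as the projection.

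(ii) A compact semialgebraic set has a finite semialgebraic triangulation in which finitely many prescribed semialgebraic subsets are unions of open simplices.

(iii) A positive semialgebraic function of $\ell>0$ is $\asymp\ell^p$ as $\ell\to0$, for some rational $p$.

***Lemma 2*** (Yomdin–Gromov [16,17]): A compact semialgebraic subset of $[-1,1]^n$ of complexity at most $b$ is the union of at most $K(n,b)$ continuous images of closed unit cubes of dimension at most $n$. The maps are $C^2$ inside the cubes, with first and second partial derivatives bounded by one.

***Lemma 3*** [18]: Let $A$ be a bounded semialgebraic set of dimension at most $d$. There is $K$ such that, for $0<s\le R$, the part of $A$ in any ball of radius $R$ is covered by $K(R/s)^d$ balls of radius $s$.

## 3 Control design and accuracy analysis

### 3.1 Joint Trajectory Shaping

The design replaces Jacobian inversion by short moves inside the set of configurations that meet the error tolerance. Near a singularity this set can be very thin and sharply curved. The next lemma shows that the cost of crossing it is nevertheless uniform.

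***Lemma 4***: Let $A\subset\mathbb R^n$ be compact and semialgebraic, with complexity at most $b$ and diameter at most $D$. Any two points in one component of $A$ are joined by a path $\gamma:[0,1]\to A$ with Lipschitz derivative such that

$$\dot\gamma(0)=\dot\gamma(1)=0,\qquad |\dot\gamma|,\ |\ddot\gamma|\le K(n,b)\,D .$$

***Proof***. Translation and scaling preserve complexity, so we may take $D=1$ and $A\subset[-1,1]^n$. The images in Lemma 2 are compact and connected. Hence the two points are joined by a chain of distinct images, each meeting the next.

In each cube, take the segment between preimages of the entry and exit points. Traverse its image with the timing $3t^2-2t^3$, which has zero velocity at both ends. The number of pieces is bounded in terms of $n$ and $b$, so fitting them into $[0,1]$ gives the stated bounds. ∎

Fix a period $h>0$ and put $r_k=x_r(kh)$. Suppose that a configuration $q_k$ is chosen at time $kh$ with $|\kappa(q_k)-r_k|\le\varepsilon$, and that

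$$q_k\text{ and }q_{k+1}\text{ lie in one component of }A_k=Q\cap\kappa^{-1}\big(B(r_{k+1},\varepsilon+vh)\big). \tag{3}$$

Set $q_r=q_0$ on $[0,h]$. During $[(k+1)h,(k+2)h]$, let $q_r$ run from $q_k$ to $q_{k+1}$ along the path of Lemma 4 in $A_k$. This rule is causal.

The complexity of $A_k$ does not depend on the center or radius of the ball. Also, the joint acceleration is the tangential part of the acceleration in $\mathbb R^n$. Therefore $q_r\in Q$ and

$$|\kappa(q_r)-x_r|\le\varepsilon+2vh,\qquad |\dot q_r|\le K/h,\qquad |\ddot q_r|\le K/h^2, \tag{4}$$

where $K$ depends only on $Q$ and $\kappa$.

### 3.2 Design of the Joint-Space Fixed-time ISMC

Let $e=q-q_r$, with the angles unwrapped. For any prescribed $T>0$ there is a continuous feedback $\nu$, with $\nu(0,0)=0$, such that $\ddot e=\nu(e,\dot e)$ is Lyapunov stable and all its solutions vanish after time $T$ [19]. Following the integral sliding construction of [20], which is also used in [1], set

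$$\sigma=\dot e-\dot e(0)-\int_0^t\nu\,dt,\qquad \tau_c=M\Big(\ddot q_r+\nu-k_s\frac{\sigma}{|\sigma|}\Big)+C\dot q+G, \tag{5}$$

where $k_s=1+\rho\|M^{-1}\|(1+|\dot q|)$. Solutions are understood in the sense of Filippov.

Equations (1) and (5) give $\dot\sigma=-k_s\sigma/|\sigma|+M^{-1}\Delta$. Thus $\frac{d}{dt}|\sigma|^2\le-2|\sigma|$, and $\sigma\equiv0$. It follows that $q=q_r$ for $t\ge T$ from every initial state, and for $t\ge0$ if the arm starts at rest at $q_0$. During exact tracking,

$$|\tau_c|\le K\big(1+|\dot q_r|^2+|\ddot q_r|\big). \tag{6}$$

***Theorem 1***. Under Assumption 1, there are constants $K_0$ and $U_0$, depending only on the arm, $Q$ and $\rho$, such that for all $W$, $v$, $a$ and all $U\ge U_0$,

$$E_\infty\le E(U)\le E_\infty+K_0\,v\,U^{-1/2}. \tag{7}$$

***Proof***. Take $\varepsilon>E_\infty$ and a causal selection $q^\circ$ with error at most $\varepsilon$. Put $q_k=q^\circ(kh)$. The arc $q^\circ([kh,(k+1)h])$ lies in $A_k$, so (3) holds, however long or irregular that arc is.

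By (4) and (6), $|\tau_c|\le K_1(1+h^{-2})$. For $U\ge2K_1$, choose $h=(2K_1/U)^{1/2}$. Then $|\tau_c|\le U$ and the error is at most $\varepsilon+2vh$. Let $\varepsilon$ decrease to $E_\infty$. ∎

**Remark 1.** From an arbitrary initial state, the same controller meets the error bound, the torque bound and the constraint $q\in Q$ after the fixed time $T$. They are not claimed during that transient.

### 3.3 A Finite Test for Arbitrarily Accurate Tracking

By Lemma 1, triangulate $W$ so that $\kappa|_Q$ is trivial over each open simplex. We call the open simplices *cells*. Two cells are *adjacent* if one is a proper face of the other.

A *sheet* over a cell $P$ is a component of $Q\cap\kappa^{-1}(P)$. There are finitely many sheets. By triviality, the part of a sheet over any nonempty connected subset of $P$ is nonempty and connected. Sheets refine the self-motion decomposition of [12] and describe the Reeb space of $\kappa$ over $W$ [21].

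***Lemma 5***: Let $S$ be a sheet over $P$, and let $P'$ be $P$ or one of its faces. For each $x\in P'$, the set $\overline S\cap\kappa^{-1}(x)$ is nonempty and connected. All these sets lie in a single sheet over $P'$, denoted by $\partial_{P'}S$.

***Proof***. Take neighborhoods $O_j$ decreasing to $x$ with $O_j\cap P$ connected. The closures of $S\cap\kappa^{-1}(O_j)$ are nested, nonempty, compact and connected. Their intersection is $\overline S\cap\kappa^{-1}(x)$, which proves the first claim.

For each sheet $S'$ over $P'$, the set $\kappa(\overline S\cap S')$ is closed in $P'$, because $Q$ is compact. By the first claim, these finitely many sets partition $P'$. Since $P'$ is connected, only one of them is nonempty. ∎

We call $S$ and $\partial_{P'}S$ *incident*.

***Definition 3***: A nonempty family of sheets is *viable* if, for each member over a cell $P$ and each cell adjacent to $P$, the family contains an incident sheet over that cell.

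To test for a viable family, start with all sheets and repeatedly delete any sheet that violates this condition. No member of a viable family is ever deleted. Hence a viable family exists exactly when some sheet survives.

Join the barycenters $b_P$ of adjacent cells by the edges of the barycentric subdivision. By Lemma 4, each edge has a rest-to-rest traversal in either direction, which we slow down to respect $v$ and $a$. A *walk* is a finite concatenation of these fixed traversals.

***Lemma 6***: There is $\varepsilon_0>0$ with the following property. If a continuous motion in $Q$ follows a walk with error below $\varepsilon_0$, then its configuration at each visited barycenter $b_P$ determines a sheet over $P$. Successive sheets are incident.

***Proof***. Let $L$ be the edge from $b_{P'}$ to $b_P$, where $P'$ is a face of $P$. For a sheet $S'$ over $P'$, put

$$A_{S'}=\kappa^{-1}(L)\cap\Big(S'\cup\bigcup\{S\text{ over }P:\ \partial_{P'}S=S'\}\Big).$$

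By Lemma 5, these sets are compact and partition $Q\cap\kappa^{-1}(L)$. Likewise, the compact sets $S\cap\kappa^{-1}(b_P)$ partition the fiber over $b_P$. Choose $d_0>0$ so that distinct members of each of these finitely many partitions are more than $2d_0$ apart.

By compactness, there is $\varepsilon_0$ such that any $q\in Q$ whose image is within $\varepsilon_0$ of an edge or barycenter lies within $d_0$ of its preimage in $Q$. If that preimage is empty, there is no such $q$. This determines a unique sheet at each barycenter. During an edge traversal, continuity keeps $q$ near a single $A_{S'}$, which gives incidence. ∎

***Theorem 2***. Under Assumption 1, $E_\infty=0$ if and only if a viable family exists. Thus either $E(U)\le K_0vU^{-1/2}$ for all $U\ge U_0$, or $E(U)\ge\varepsilon_0$ for all $U$. The alternative does not depend on $v$, $a$ or the dynamics. It is decidable when $\kappa$, $Q$ and $W$ are given with algebraic coefficients.

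***Proof***. *Necessity.* Suppose that a causal selection has error below $\varepsilon_0$. Collect the sheets that it determines at the ends of all walks. Any walk can be extended to any adjacent cell, and by causality the extension does not change the earlier motion. Lemma 6 shows that the collection is viable.

*Sufficiency.* Let $Z$ be the union of a viable family. Since $W$ is connected, the family has a sheet over every cell. Choose $q_0\in Z$ over $r_0$, and suppose that $q_k\in Z$ over $r_k$ has been chosen.

The points $r_k$ and $r_{k+1}$ lie in one component of $W\cap B(r_{k+1},vh)$. Join them in this set by a semialgebraic path $\gamma$. There are finitely many breakpoints $t_i$ such that each arc $\gamma((t_i,t_{i+1}))$ lies in one cell $P_i$.

Suppose that $q_k$ has been connected, within $Q\cap\kappa^{-1}(\gamma)$, to a point over $\gamma(t_i)$ in a member $S'$ of the family. By viability, some member $S$ over $P_i$ is equal or incident to $S'$. The closure of the part of $S$ over the open arc is compact and connected. By Lemma 5, it meets the connected set $S'\cap\kappa^{-1}(\gamma(t_i))$. It also meets the fiber over $\gamma(t_{i+1})$. It does so in $S$ or in the unique incident sheet over that face, which belongs to the family.

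Induction gives $q_{k+1}\in Z$ over $r_{k+1}$ satisfying (3) with $\varepsilon=0$. By (4), the error is at most $2vh$. Since $h$ is arbitrary, $E_\infty=0$.

*Decidability.* Semialgebraic triangulations and trivializations exist over the real algebraic numbers. They can be found by enumeration, since their defining properties can be checked by quantifier elimination. Components and closures are computable [22], and the deletion procedure is finite. ∎

### 3.4 The Exact Order for Nonredundant Manipulators

***Assumption 2***: $\kappa(\mathbb M)$ and $W$ lie in a smooth semialgebraic submanifold $X$ of dimension $N$ that is closed in $\mathbb R^m$, and $J$ has rank $N$ somewhere. Moreover, $W$ is a *Lipschitz region*: it is covered by finitely many semialgebraic bi-Lipschitz charts of $X$, in each of which it is a bounded convex set with nonempty interior.

Typical choices of $X$ are $\mathbb R^N$ and $\mathbb R^3\times SO(3)$. The interior $W^\circ$ and the boundary $\partial W$ are taken in $X$. By analyticity, $J$ has rank $N$ on a dense set. Hence the preimage of a semialgebraic set of dimension below $N$ also has dimension below $N$.

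Choose the triangulation to be compatible with $\partial W$ and with the critical values of $\kappa$. Cells of dimension $N$ are *top cells*, and cells of dimension $N-1$ in $W^\circ$ are *facets*. Each sheet $S$ over a top cell is the image of a smooth inverse kinematic solution $g_S$, with $Dg_S=J^{-1}$.

Refine the triangulation so that each top cell lies in a chart in which every coordinate of every $g_S$ is $C^2$, with pure second derivatives of constant sign. These coordinates are then convex or concave along each coordinate segment. This device comes from [16,23].

Let $\Gamma$ be the union of the cells of dimension at most $N-1$, and $\Sigma$ the union of those of dimension at most $N-2$. Put

$$\delta(x)=\operatorname{dist}(x,\Gamma),\qquad W^*=W^\circ\setminus\Sigma .$$

The convex charts show that $W^\circ$ is connected. So is $W^*$, because $\Sigma$ has codimension at least two. For a ball $D\subset W$ of radius $R$ in a bi-Lipschitz chart, Lemma 3 gives

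$$\operatorname{vol}\{x\in D:\delta(x)<s\}\lesssim\frac sR\operatorname{vol}D. \tag{8}$$

Two top sheets are *linked* if they lie over the two sides of a facet and are incident to the same sheet over it. A *branch* is a class of top sheets connected by links. It is *complete* if each of its sheets has a link across every facet of its cell. We identify a branch with the union $Y$ of its top sheets and their incident sheets over facets.

***Lemma 7***: A top sheet has at most one link across a given facet. A complete branch $Y$ is open and closed in $Q\cap\kappa^{-1}(W^*)$, and $\kappa:Y\to W^*$ is a finite covering.

***Proof***. A sheet $S'$ over a facet has dimension $N-1$, so it has exactly one point over each point of the facet. The closed set $H=\kappa^{-1}(\Gamma)\cup\partial Q$ has dimension at most $N-1$. Near a generic point $q\in S'$, it is a smooth hypersurface that coincides with $S'$.

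Each of the two local sides of $H$ either misses $Q$ or lies in a single top sheet. By Lemma 5, every top sheet incident to $S'$ accumulates at $q$. Hence there are at most two such sheets, and links are unique.

In a complete branch, these two sheets lie over opposite sides of the facet. Together with $S'$ they define an inverse of $\kappa$ over an open set. This inverse is continuous, because it is bounded and has closed graph. No other sheet accumulates on it, which proves the remaining claims. ∎

For a complete branch $Y$, define $\theta_Y$ by

$$\max\{\|Dg_S(x)\|:\ S\subset Y,\ \delta(x)\ge\ell\}\asymp\ell^{-\theta_Y}\qquad(\ell\to0). \tag{9}$$

By Lemma 1(iii), $\theta_Y$ exists and is a nonnegative rational number. It is *attained in the interior* if (9) still holds with $x$ restricted to some compact subset of $W^\circ$. For small $\ell$, (9) implies

$$\delta(x)\ge\ell\ \Longrightarrow\ g_S\text{ has Lipschitz constant }\lesssim\ell^{-\theta_Y}\text{ on }X\cap B(x,\ell/2). \tag{10}$$

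***Lemma 8***: Let $Y$ be a complete branch and let $\ell$ be small.

(i) If $\delta(x)\ge\ell$ and $\|Dg_S(x)\|\gtrsim\ell^{-\theta_Y}$, then some $y\in X\cap B(x,\ell/4)$ satisfies $|g_S(y)-g_S(x)|\gtrsim\ell^{1-\theta_Y}$. In particular, $\theta_Y\le1$.

(ii) Let $x,x'$ lie in top cells with $|x-x'|\le\ell$, and let $q\in Y$ lie over $x$. There is a path in $Y$ from $q$ to a point over $x'$ that has diameter $\lesssim\ell^{1-\theta_Y}$ and whose image under $\kappa$ has diameter $\lesssim\ell$.

***Proof***. (i) In the chart of the cell, some partial derivative of some coordinate of $g_S$ has size $\gtrsim\ell^{-\theta_Y}$ at $x$. That coordinate is convex or concave on the corresponding segment of length $\asymp\ell$ centered at $x$. In one of the two directions it changes at least as much as its tangent line, which gives $y$. Boundedness of $Q$ then gives $\theta_Y\le1$.

(ii) We use the averaging argument behind Morrey's inequality. In a convex chart containing $x$ and $x'$, take a ball $D\subset W^\circ$ of radius $\asymp\ell$ at distance $\lesssim\ell$ from $x$. For almost every $z\in D$, the broken line $x\to z\to x'$ avoids $\Sigma$ and meets $\Gamma$ in finitely many points. By Lemma 7, it has a lift starting at $q$. If $\theta_Y=1$, this lift suffices.

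Suppose that $\theta_Y<1$. By (8), the mean of $\delta^{-\theta_Y}$ over a chart ball of radius $R$ is $\lesssim R^{-\theta_Y}$. As $z$ ranges over $D$, the point $x+\mu(z-x)$ ranges over a ball of radius $\asymp\mu\ell$. By (9), the mean length of the lift of the first segment is therefore

$$\lesssim\ell\int_0^1(\mu\ell)^{-\theta_Y}\,d\mu\lesssim\ell^{1-\theta_Y}.$$

The same estimate holds for the second segment. Choose $z$ for which the total length is at most its mean. ∎

For the lower bound, we must exclude the possibility that stored kinetic energy replaces torque. The next lemma shows that a fast arm cannot stay near one configuration.

***Lemma 9***: There are $c,K>0$ with the following property. Let a motion of (1) in $Q$ satisfy $|\tau_c|\le U$, with $U\ge1$, on an interval $I$ of length $|I|\le c$. Put $V=\max_I|\dot q|$. If $V\ge KU|I|$, then on every subinterval of length $t$ the motion has diameter at least $c\min(Vt,1)$.

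***Proof***. Let $w=(\dot q^TM\dot q)^{1/2}\asymp|\dot q|$. The energy identity gives $|\dot w|\lesssim U+V$, so $w$ varies on $I$ by $\lesssim(1/K+c)V$. For large $K$ and small $c$, it follows that $|\dot q|\ge c_1V$ throughout $I$, where $c_1>0$ depends only on $M$ and $Q$.

Equation (1) also gives $|\ddot q|\lesssim U+V^2$. Over a time $t_0=\min(t,c_2/V)$, the velocity therefore changes by $\lesssim(1/K+c_2)V$. For large $K$ and small $c_2$, this change is at most $c_1V/2$. The displacement in joint coordinates then lies between $c_1Vt_0/2$ and $c_2$. At this small scale it is comparable to the distance in $\mathbb R^n$. ∎

***Theorem 3***. Let Assumptions 1 and 2 hold. If there is no complete branch, then $E_\infty>0$. Otherwise, let $\theta$ be the least exponent $\theta_Y$ of a complete branch. Then, as $U\to\infty$:

(i) $E(U)\lesssim U^{-1/(1+\theta)}$ for every $a$.

(ii) $E(U)\asymp U^{-1/(1+\theta)}$ if $a=\infty$.

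(iii) $E(U)\asymp U^{-1/(1+\theta)}$ for every finite $a$, provided that the exponent of each complete branch is positive and attained in the interior.

For each large $U$, each lower bound is forced by a single reference, on which it holds for every motion of (1) in $Q$ with $|\tau_c|\le U$. It therefore also holds when the whole reference is known in advance.

***Proof***. *Step 1: the upper bound.* Choose $Y$ with $\theta_Y=\theta$. At time $kh$, choose $x_k$ in a top cell within $vh$ of $r_k$. Starting from any $q_0\in Y$ over $x_0$, Lemma 8(ii) gives points $q_k\in Y$ over $x_k$ such that $q_k$ and $q_{k+1}$ lie in one component of

$$Q\cap\kappa^{-1}\big(B(r_{k+1},Kh)\big)\cap B(q_k,Kh^{1-\theta}).$$

These sets have bounded complexity. Using them in place of $A_k$ in Section 3.1 gives error $\lesssim h$, joint speed $\lesssim h^{-\theta}$ and joint acceleration $\lesssim h^{-1-\theta}$. Since $\theta\le1$, (6) gives $|\tau_c|\lesssim h^{-1-\theta}$. This proves (i).

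*Step 2: eliminating incomplete branches.* Decrease $\varepsilon_0$ so that, at the barycenter of a top cell, the arm lies on the sheet given by Lemma 6. When a walk crosses a facet, an arm with error below $\varepsilon_0$ must pass to the unique linked sheet. If there is no link, it cannot follow.

List the sheets over a starting top cell. For each listed sheet that belongs to an incomplete branch and has survived the walk so far, extend the walk along links and then across a missing link. Every motion that follows the resulting finite walk with error below $\varepsilon_0$ ends on a complete branch. If there is no complete branch, no motion follows it, and $E_\infty\ge\varepsilon_0$.

*Step 3: a maneuver for $a=\infty$.* Fix a complete branch $Y$ and a small $\ell$. Take $S,x,y$ as in Lemma 8(i). Let the reference rest at $x$ for time $\ell$, move to $y$ in time $\lesssim\ell$, and return.

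Suppose that the arm follows on $S$ with error below $\eta\ell$, where $\eta$ is a small constant. By (10) and Lemma 8(i), its maximal speed satisfies $V\gtrsim\ell^{-\theta_Y}$. While the reference rests, the joint motion has diameter $\lesssim\eta\ell^{1-\theta_Y}$. For small $\eta$, this contradicts Lemma 9 unless $V\lesssim U\ell$. Hence

$$U\gtrsim\ell^{-1-\theta_Y}. \tag{11}$$

*Step 4: a maneuver for finite $a$.* The reference now needs a run-up. Take $S,x,y$ as in Lemma 8(i), with $x$ in a fixed compact subset of $W^\circ$. Use orthogonal projection onto the tangent space at $x$ as a chart, with $x$ as the origin. On a ball of fixed radius, the inverse chart has image in $W^\circ$ and uniformly bounded first and second derivatives.

By (10), there is a ball $D$ about $y$ of radius $\asymp\ell$ on which $|z|\asymp\ell$ and $|g_S(z)-g_S(x)|\gtrsim\ell^{1-\theta_Y}$. For $z\in D$, consider the segment $\{\mu z:|\mu|\le R/\ell\}$, with $R$ a small constant. Given $\lambda\ge1$, for small $\ell$ we can choose $z$ so that

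- $\delta(\mu z)\ge c_3|\mu|\ell$ for $\mu=\lambda$ and $\mu=\pm R/\ell$;
- the segment stays at distance at least $c_3\ell$ from $\Sigma$.

Here $c_3>0$ is independent of $\lambda$ and $\ell$. Indeed, by (8), the first condition fails on a fraction $\lesssim c_3$ of $D$.

For the second condition, recall that $\Sigma$ is at distance at least $\ell$ from $x$. By Lemma 3, its part at distance between $2^j\ell$ and $2^{j+1}\ell$ is covered by $\lesssim(2^j/c_3)^{N-2}$ balls of radius $c_3\ell$. Each ball excludes a fraction $\lesssim(c_32^{-j})^{N-1}$ of $D$. The sum over $j\ge0$ is $\lesssim c_3$. A small $c_3$ therefore leaves an admissible $z$.

Let the reference traverse this segment from rest to rest, with a fixed positive chart speed on its middle half. A sufficiently small speed, independent of $\ell$, respects both $v$ and $a$. Distinguish the lift of the segment that passes through $g_S(x)$.

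Suppose that the arm accompanies this lift with error below $\eta\ell$. Let $I$ be the time interval on which $0\le\mu\le\lambda+1$, so that $|I|\lesssim\lambda\ell$. The part $0\le\mu\le1$ gives $V\gtrsim\ell^{-\theta_Y}$.

The part $\lambda\le\mu\le\lambda+1$ lasts a time $\asymp\ell$. For large $\lambda$, applying (10) at the scale $c_3\lambda\ell$ shows that the joint motion there has diameter $\lesssim\lambda^{-\theta_Y}\ell^{1-\theta_Y}$. Since $\theta_Y>0$, a large fixed $\lambda$ contradicts Lemma 9 unless $V\lesssim U\lambda\ell$. Thus (11) holds again.

*Step 5: one reference for all motions.* For a top cell $P$ and small $\ell$, the compact set $P_\ell=\{x\in P:\delta(x)\ge\ell\}$ is connected. Indeed, $\delta|_P$ is trivial over some interval $(0,\ell_0)$, so $P$ retracts onto $P_\ell$. By Lemma 4, the ends of each maneuver can be joined to barycenters by slow rest-to-rest paths in such sets.

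Begin with the walk of Step 2. List the sheets of complete branches over its final cell, and treat them in turn. For each one, follow its lift along the reference built so far. Append a walk along links to the sheet on which the maneuver of its branch starts. Then append that maneuver and its connecting paths. After the last maneuver, let the reference rest.

After the initial walk, this reference stays at distance $\gtrsim\ell$ from $\Sigma\cup\partial W$. Suppose that a motion has error below $\eta\ell$, with $\eta$ small. Then short geodesics of $X$ give a homotopy in $W^*$ between $x_r$ and $\kappa(q)$. By Lemma 7, the arm accompanies the lift of $x_r$ that starts on its own sheet. In particular, both lie on the same top sheet whenever $\delta(x_r)\ge\ell/2$.

The arm therefore performs one of the maneuvers on its distinguished lift, and (11) gives $U\gtrsim\ell^{-1-\theta}$. Choose $\ell=cU^{-1/(1+\theta)}$ with $c$ small enough to violate this inequality. Every motion then has error at least $\eta\ell$, which proves (ii) and (iii). ∎

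The worst case $\theta=1$ has a mechanical meaning. We say that $Y$ has a *self-motion over* $x_0\in W$ if $\overline Y\cap\kappa^{-1}(x_0)$ is infinite.

***Corollary 1***. Under Assumptions 1 and 2, a complete branch has $\theta_Y=1$ if and only if it has a self-motion. If complete branches exist and each has a self-motion over a point of $W^\circ$, then $E(U)\asymp U^{-1/2}$ for every $a$.

***Proof***. If $\theta_Y=1$, Lemma 8(i) and compactness give a sheet $S$ whose closure has two distinct points over some $x_0$. By Lemma 5, $\overline S\cap\kappa^{-1}(x_0)$ is connected, so it is infinite.

Conversely, restrict (9) to a small closed ball about $x_0$, and suppose that the resulting exponent $\theta'$ is below one. The proof of Lemma 8(ii) applies near $x_0$ with $\theta'$. It shows that $\overline Y\cap\kappa^{-1}(x_0)$ lies within $O(\ell^{1-\theta'})$ of a single fiber of the covering. That fiber has a fixed finite cardinality, so letting $\ell\to0$ shows that there is no self-motion over $x_0$.

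A self-motion thus forces exponent one in every ball about $x_0$. Theorem 3 gives the last claim. ∎

## 4 Examples and results

The following results are analytical consequences of Section 3. For the planar two-link arm,

$$|x|^2=l_1^2+l_2^2+2l_1l_2\cos q_2,\qquad \|J^{-1}\|\asymp1/|\sin q_2| .$$

Without joint limits, and with $W$ the whole workspace, the elbow-up and elbow-down solutions are the two complete branches.

**Equal links.** The arm in [1] has $l_1=l_2=0.3$ m. Both branches have the self-motion $q_2=\pi$ over the base, which is an interior point. Corollary 1 gives $E(U)\asymp U^{-1/2}$ for every $v$ and $a$. Thus no finite torque renders the admittance exactly on this workspace, even for slow and smooth references. An accuracy $\varepsilon$ costs a torque of order $\varepsilon^{-2}$.

For comparison, suppose that the arm is folded and the reference leaves the base along the line of the links. The damped least-squares command

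$$\dot q=(J^TJ+\lambda^2I)^{-1}J^T\big(\dot x_r+k(x_r-x)\big)$$

then vanishes for all $\lambda,k>0$, which is the familiar lock-up of that method. The moves of Section 3.1 can turn the folded arm about its base, and so avoid it.

**Unequal links.** The workspace is an annulus, and $|\sin q_2|\asymp\operatorname{dist}(x,\partial W)^{1/2}$. Since $\partial W\subset\Gamma$, we have $\theta\le1/2$. By (8), there are points with $\delta\ge\ell$ at distance $O(\ell)$ from $\partial W$, so $\theta=1/2$. Hence $E(U)\asymp U^{-2/3}$ for $a=\infty$.

**A joint limit.** Take $l_1=l_2=0.3$ m and $|q_1|\le170^\circ$, and let $W$ be the circle of radius 0.14 m used in [1]. Its preimage in $Q$ consists of two disjoint arcs, on which $q_2\approx\pm153^\circ$ and $q_1=\arg x-q_2/2$. Each arc misses a $20^\circ$ sector of $W$. The two sectors are disjoint, so every point of $W$ is reachable. However, the test of Section 3.3 deletes both arcs, starting from their ends. Hence $E_\infty>0$.

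**A six-joint arm with a spherical wrist.** Consider an arm without joint limits whose wrist center and orientation are

$$\kappa(q)=\big(p(q_1,q_2,q_3),\ R_0(q_1,q_2,q_3)R_z(q_4)R_y(q_5)R_z(q_6)\big).$$

Let $W=W_0\times SO(3)$, where $W_0$ is a closed ball of attained regular values of $p$. The critical values in $W$ come from $q_5\in\{0,\pi\}$ and have codimension two. A branch is determined by an arm posture and the sign of $\sin q_5$, and every branch is complete. Its closure contains the self-motions $q_5=0$, $q_4+q_6=\text{const}$ over interior points. Corollary 1 gives $E(U)\asymp U^{-1/2}$.

**Table 1.** Optimal worst-case error as $U\to\infty$.

| Arm and region | References | $\theta$ | Order of $E(U)$ |
|---|---|---|---|
| Equal links, whole workspace | any $a$ | $1$ | $U^{-1/2}$ |
| Unequal links, whole workspace | $a=\infty$ | $1/2$ | $U^{-2/3}$ |
| Equal links, limited base joint, circle | any $a$ | not defined | $1$ |
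| Spherical wrist, $W_0\times SO(3)$ | any $a$ | $1$ | $U^{-1/2}$ |

## 5 Conclusions

For a rigid, fully actuated arm and a speed-limited reference in a compact connected semialgebraic region, the optimal admittance tracking error has two parts. One part is kinematic and cannot be reduced by torque, and a finite test decides whether it vanishes. The other part is $O(U^{-1/2})$ for every type of singularity. For nonredundant arms on Lipschitz regions that pass the test, the exact order is $U^{-1/(1+\theta)}$ under the conditions of Theorem 3, and predicting the human does not improve it.

The results concern worst-case orders for large torque. The constants have not been optimized, and the joint trajectory stops at every sample, so a practical implementation would need smoother shaping. The exact order remains open for redundant arms, and for acceleration-limited references when the worst singularities lie on the boundary of the region.

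## References

1. Sun Y, Van M, McIlvanna S, McLoone S, Ceglarek D. Fixed-time integral sliding mode control for admittance control of a robot manipulator. arXiv:2208.05065; 2022.
2. Nakamura Y, Hanafusa H. Inverse kinematic solutions with singularity robustness for robot manipulator control. *J Dyn Syst Meas Control.* 1986;108:163–171.
3. Wampler CW. Manipulator inverse kinematic solutions based on vector formulations and damped least-squares methods. *IEEE Trans Syst Man Cybern.* 1986;16:93–101.
4. Scherzinger S, Roennau A, Dillmann R. Virtual forward dynamics models for Cartesian robot control. arXiv:2009.11888; 2020.
5. Kurtz V, Wensing PM, Lin H. Control barrier functions for singularity avoidance in passivity-based manipulator control. arXiv:2109.13349; 2021.
6. Nah MC, Lachner J, Hogan N. Modular robot control with motor primitives. arXiv:2505.10694; 2025.
7. Aboaf EW, Paul RP. Living with the singularity of robot wrists. *Proc IEEE Int Conf Robot Autom.* 1987.
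8. Kieffer J. Differential analysis of bifurcations and isolated singularities for robots and mechanisms. *IEEE Trans Robot Autom.* 1994;10:1–10.
9. Lloyd JE. Desingularization of nonredundant serial manipulator trajectories using Puiseux series. *IEEE Trans Robot Autom.* 1998;14:590–600.
10. Lloyd JE, Hayward V. Singularity-robust trajectory generation. *Int J Robot Res.* 2001;20:38–56.
11. Baker DR, Wampler CW. On the inverse kinematics of redundant manipulators. *Int J Robot Res.* 1988;7(2):3–21.
12. Burdick JW. On the inverse kinematics of redundant manipulators: characterization of the self-motion manifolds. *Proc IEEE Int Conf Robot Autom.* 1989.
13. Wenger P, Chedmail P, Reynier F. A global analysis of following trajectories by redundant manipulators in the presence of obstacles. *Proc IEEE Int Conf Robot Autom.* 1993.
14. Wenger P. Uniqueness domains and regions of feasible paths for cuspidal manipulators. *IEEE Trans Robot.* 2004;20:745–750.
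15. Bochnak J, Coste M, Roy M-F. *Real Algebraic Geometry.* Springer; 1998.
16. Gromov M. Entropy, homology and semialgebraic geometry. *Astérisque.* 1987;145–146:225–240.
17. Burguet D. A proof of Yomdin–Gromov's algebraic lemma. *Israel J Math.* 2008;168:291–316.
18. Yomdin Y, Comte G. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834. Springer; 2004.
19. Andrieu V, Praly L, Astolfi A. Homogeneous approximation, recursive observer design, and output feedback. *SIAM J Control Optim.* 2008;47:1814–1850.
20. Utkin V, Shi J. Integral sliding mode in systems operating under uncertainty conditions. *Proc IEEE Conf Decis Control.* 1996.
21. Basu S, Cox N, Percival S. On the Reeb spaces of definable maps. *Discrete Comput Geom.* 2022;68:372–405.
22. Basu S, Pollack R, Roy M-F. *Algorithms in Real Algebraic Geometry.* 2nd ed. Springer; 2006.
23. Kurdyka K, Pawłucki W. Subanalytic version of Whitney's extension theorem. *Studia Math.* 1997;124:269–280.
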